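# How Much Coding Similarity Survives Compression?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reducing each data point to $b$ bits while preserving coding similarity, when a similar pair consists of two independent draws from one of $M$ hidden classes. The reduction may be nonlinear and may depend on the distribution. We determine its optimal worst-case performance as $M\to\infty$ under two criteria.

For telling similar pairs from independent ones, the answer is a staircase. Suppose the full data give advantage $\delta\in(0,1)$. Then $o(\sqrt M\log M)$ bits guarantee nothing, and $\omega(M)$ bits guarantee $\delta$. Every budget strictly between these orders guarantees the same explicit value, which tends to $1/2$ as $\delta\to1$. Embeddings in $o(M)$ real dimensions with a quadratic score cannot guarantee more than this value.

For the expected gain in coding length, we find the exact tradeoff at $M^\beta$ bits for each $0<\beta<1$. In particular, out of a gain of $\gamma\log M$, the worst case retained by $\sqrt M$ bits is $(\gamma^2+o(1))\log M$.

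## 1. Introduction

Bar-Hillel and Weinshall (2007) measure the similarity of two points by the code length saved on one of them when the other is known. Their basic model of a similar pair picks a hidden class and draws two points from it independently. The same model is now standard in the theory of contrastive learning (Saunshi et al., 2019). They ask which reduction of the data best preserves the similarity. Treating the pair as Gaussian and allowing only linear maps, they arrive at Fisher Linear Discriminant (FLD), which for $M$ classes uses at most $M-1$ dimensions.

In this paper we ask how far such a reduction can be improved. We keep the hidden class model, drop the Gaussian assumption, and allow any map into $b$ bits.

One approach is to preserve what a point says about its class. For fixed $M$, the information lost by an $L$-cell quantizer decays in the worst case as $L^{-2/(M-1)}$ (Kartowsky & Tal, 2017); see also (Bhatt et al., 2021). This bound says nothing below order $M$ bits. Comparing two points may, however, be much cheaper than classifying either. Compression of both members of a pair is studied in distributed testing (Han, 1987) and in the double-sided bottleneck (Dikshtein et al., 2022), which concern rates for a fixed source. Accuracy limits for low-dimensional embeddings are known for general triplet constraints (Arvanitakis et al., 2026). Our question is what the number of classes alone guarantees.

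The main contribution is an exact asymptotic answer. In Section 3.1 we show that the guaranteed verification accuracy jumps twice, at $\sqrt M\log M$ bits and at $M$ bits, and is flat in between. If the full data permit an error near $0$, the error guaranteed on this plateau is near $1/4$. In Section 3.2 we determine the guaranteed coding gain, which in contrast varies continuously with the exponent of the budget. In Section 4 we extend the plateau bound to real embeddings. To our knowledge, neither the plateau nor the gain tradeoff was known.

Several tools are borrowed. Our code is a form of end-biased sampling (Estan & Naughton, 2006), one of the coordinated sampling sketches for inner products discussed in (Daliri et al., 2024). Treating heavy and light entries separately follows bifocal sampling (Ganguly et al., 1996). Our hard models are built from the index problem (Kremer et al., 1999). The scale $\sqrt M$ is familiar from disjointness under product distributions (Babai et al., 1986), and the lowest step of the staircase is an average-case variant of the one-way bound for sparse disjointness (Dasgupta et al., 2012). The new ingredients are two sharp inequalities, (3) and Lemma 3, which use the fact that the two points are i.i.d. given the class, together with models that attain them.

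## 2. Coding similarity under a bit budget

### 2.1. General definition

A *model* consists of at most $M$ classes, with weights $\alpha_c>0$ summing to $1$ and distributions $\mu_c$ on a common measurable space. Let $\mu=\sum_c\alpha_c\mu_c$.

Under $H_1$ we draw $C\sim\alpha$ and then $X,X'$ independently from $\mu_C$. Under $H_0$ we draw $X,X'$ independently from $\mu$. Write $P_1,P_0$ for the two laws and $E_1,E_0$ for the expectations.

Put $\lambda_c=d\mu_c/d\mu$, so that $E_\mu\lambda_c=1$ and $\sum_c\alpha_c\lambda_c=1$. The coding similarity is $\log K$, where

$$K(x,x')=\frac{dP_1}{dP_0}(x,x')=\sum_c\alpha_c\lambda_c(x)\lambda_c(x').$$

Logarithms are natural unless a base is shown. We measure the quality of the similarity by its *advantage* and its *coding gain*:

$$\Delta=\sup_A\,[P_1(A)-P_0(A)]=E_0(K-1)_+,\qquad I=E_1\log K .$$

With equal priors, the best test has error $(1-\Delta)/2$. The gain is the mutual information $I(X;X')\le\log M$. It is the first of the two divergences in the margin criterion of Bar-Hillel and Weinshall. The second can be infinite in our setting, and we do not treat it.

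**Optimal reduction.** A *$b$-bit code* is a measurable map $f$ taking at most $2^b$ values. Let $\Delta_f$ and $I_f$ be the advantage and gain of the pair $(f(X),f(X'))$. The best guarantees are

$$A_M(\delta,b)=\inf_{\Delta\ge\delta}\ \sup_f\ \Delta_f,\qquad G_M(\gamma,b)=\inf_{I\ge\gamma\log M}\ \sup_f\ \frac{I_f}{\log M}.$$

The infima range over models with at most $M$ classes, and the suprema over $b$-bit codes. The code is thus chosen knowing the model; estimation from samples is not considered.

### 2.2. A sampling code

Algorithm 1 describes a point by a weighted sample of the classes it may belong to. Each fixed seed gives a deterministic code.

---

**Algorithm 1** Sampled coding similarity

*Input:* a model, and parameters $0<\epsilon\le1/2$ and $s>0$.

*Encoding of a point $x$:*

1. Set $\tilde\lambda_c=\epsilon\lfloor\lambda_c/\epsilon\rfloor$ if $\alpha_c\ge\epsilon/M$, and $\tilde\lambda_c=0$ otherwise. Put $\phi_c=\sqrt{\alpha_c}\,\tilde\lambda_c$.
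2. The seed $\xi$, shared by all points, has independent entries $\xi_c$ uniform on $(0,1]$. List the pairs $(c,\tilde\lambda_c(x))$ for which $\xi_c\le s\phi_c(x)$.
3. Output the list, or an overflow symbol if it has more than $s\sqrt M/\epsilon$ entries.

*Score of a pair $(x,x')$:* Let $K_c=\phi_c(x)\phi_c(x')$ and $q_c=\min\{1,s\phi_c(x),s\phi_c(x')\}$. For a set $B$ of classes, estimate $K_B=\sum_{c\in B}K_c$ by

$$\hat K_B=\sum_{c\in B,\ c\text{ in both lists}}K_c/q_c .$$

---

**Lemma 1.**

*(a) The sum $\tilde K=\sum_cK_c$ satisfies $\tilde K\le K$ and $E_0(K-\tilde K)\le3\epsilon$.*

*(b) The code has $O((1+s\sqrt M/\epsilon)\log(M/\epsilon))$ bits. For $X\sim\mu$ and a random seed, overflow has probability at most $\epsilon$.*

*(c) For fixed $x,x',B$ and the lists of step 2, we have $E_\xi\hat K_B=K_B$ and*

$$\operatorname{Var}_\xi\hat K_B\le\frac{K_B}{s}\max_{c\in B}\max\{\phi_c(x),\phi_c(x')\}.$$

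*Proof.* (a) Rounding only decreases each term. The discarded classes have total weight at most $\epsilon$, so $E_0\tilde K=\sum_c\alpha_c(E_\mu\tilde\lambda_c)^2\ge(1-\epsilon)^3$.

(b) Since $\lambda_c\le1/\alpha_c$, each $\tilde\lambda_c$ takes at most $1+M/\epsilon^2$ values. The expected list length is at most $s\sum_c\sqrt{\alpha_c}\le s\sqrt M$. Apply Markov's inequality.

(c) Class $c$ is in both lists with probability $q_c$, independently over $c$. Its term is constant unless $0<q_c<1$. In that case its variance is at most $K_c^2/q_c=K_c\max\{\phi_c(x),\phi_c(x')\}/s$. □

### 2.3. A family of hard models

The *grid model* $\mathcal G(N,m,r,w)$ has $N^2m$ equally likely classes $(i,j,y)\in[N]\times[N]\times[m]$. A point consists of a type $T\in[N]$, symbols $S_1,\dots,S_N\in[m]$, and lists $L_1,\dots,L_N\in[m]^r$.

To draw a point from class $(i,j,y)$, first fill all symbols and lists uniformly. Then use one of two modes:

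- *Short mode,* with probability $w$: set $T=i$ and overwrite $S_j$ with $y$.
- *Long mode,* with probability $1-w$: set $T=j$ and overwrite a uniformly chosen entry of $L_i$ with $y$.

The mode is not recorded. In either mode, a point from a random class is uniformly distributed. Hence $\mu$ is uniform, and conditioning on the two modes gives

$$P_1=w^2Q_{SS}+w(1-w)(Q_{SL}+Q_{LS})+(1-w)^2Q_{LL},\tag{1}$$

where every component has both marginals equal to $\mu$. We call $Q_{SL}$ and $Q_{LS}$ *fragile*. When $N=1$ we also call $Q_{LL}$ fragile.

**Lemma 2.** *Let $Q=Q_{SL}$, or let $N=1$ and $Q=Q_{LL}$. For every $b$-bit code $f$,*

$$I_Q(X;f(X'))\le\frac b{Nr},\qquad E_0\Big(\frac{dQ}{dP_0}\Big)^2\le1+\frac mr .$$

*The same holds for $Q_{LS}$ with the points exchanged. If $N=1$ and $X'$ is in long mode, then $I(C;f(X'))\le b/r$.*

*Proof.* We can generate $Q_{SL}$ as follows. Draw $X'$, $T$ and a position $J\in[r]$ independently and uniformly. Put $Y=L'_{T,J}$, set $S_{T'}=Y$, and fill the rest of $X$ uniformly.

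Then $X$ is independent of $T'$. With $U'=f(X')$,

$$I(X;U')\le I(X;U'\mid T')\le I(T,J,Y;U'\mid T')=\frac1{Nr}\sum_{i,l}I(L'_{i,l};U'\mid T')\le\frac{H(U')}{Nr}\le\frac b{Nr}.$$

The sum is bounded by $H(U')$ because the entries $L'_{i,l}$ are independent given $T'$. When $N=1$ the class is $Y$, so this also bounds $I(C;U')$. The claim for $Q_{LL}$ follows by data processing.

The density of $Q_{SL}$ is $\frac mr\#\{l:L'_{T,l}=S_{T'}\}$. For $N=1$ the density of $Q_{LL}$ is $\frac m{r^2}\#\{(l,l'):L_{1,l}=L'_{1,l'}\}$. Under $P_0$, each count is a sum of pairwise independent indicators of mean $1/m$. So each density has mean $1$ and variance at most $m/r$. □

## 3. The limits of similarity-preserving reduction

### 3.1. The verification staircase

Intuitively, a point supports its class either strongly or weakly. Two strong points can be matched through short lists, and two weak points can be compared by sampling. Only a mixed pair is expensive. Since the points are i.i.d. given the class, at most half of the pairs are mixed.

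The precise form of this argument leads to the function

$$F(\delta)=\begin{cases}(1-\sqrt{1-\delta})^2,&0\le\delta\le3/4,\\ \delta-1/2,&3/4\le\delta\le1.\end{cases}$$

It is increasing and $1$-Lipschitz.

**Theorem 1.** *Fix $0<\delta<1$ and let $b=b(M)$. Then*

$$\lim_{M\to\infty}A_M(\delta,b)=\begin{cases}0,& b=o(\sqrt M\log M),\\ F(\delta),& b=\omega(\sqrt M\log M)\text{ and }b=o(M),\\ \delta,& b=\omega(M).\end{cases}$$

*Moreover, for $0<\epsilon\le1/2$, every model has a code with $O(\epsilon^{-4}\sqrt M\log(M/\epsilon))$ bits and $\Delta_f\ge F(\Delta)-7\epsilon$.*

*Proof.* **Reaching the plateau.** Run Algorithm 1 with $s=\epsilon^{-3}$. Call $c$ *heavy* for $x$ if $\phi_c(x)>1/\epsilon$, and *light* otherwise. Heavy classes are always listed. Write

$$\tilde K=K_{hh}+K_{hl}+K_{ll},$$

according to whether a class is heavy for both points, for exactly one, or for neither. Put

$$h=E_0K_{hh},\qquad v=h+E_0(K_{ll}-1)_+.$$

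We first show that the code retains nearly $v$. Let $D=\{K_{hh}>0\}$ and $A=D\cup\{\hat K_{ll}>1\}$. Both events are determined by the two lists.

On $D$ we have $K_{hh}>\epsilon^{-2}$, so $P_0(D)\le\epsilon^2$. Lemma 1(c) gives $\operatorname{Var}_\xi\hat K_{ll}\le\epsilon^2K_{ll}$, so $E_0E_\xi|\hat K_{ll}-K_{ll}|\le\epsilon$. Pointwise,

$$\begin{aligned}(K-1)1_A&\ge K_{hh}+(K_{ll}-1)1\{\hat K_{ll}>1\}-1_D\\&\ge K_{hh}+(K_{ll}-1)_+-|\hat K_{ll}-K_{ll}|-1_D .\end{aligned}$$

Rejecting whenever a list overflows costs at most $2\epsilon$ on average. Hence some seed gives

$$\Delta_f\ge v-4\epsilon.\tag{2}$$

Next we bound the mixed term. Let $w_c=E_\mu[\tilde\lambda_c1\{c\text{ heavy}\}]$, so that $h=\sum_c\alpha_cw_c^2$. By Cauchy–Schwarz,

$$E_0K_{hl}\le2\sum_c\alpha_cw_c(1-w_c)\le2(\sqrt h-h).$$

Using Lemma 1(a) and $h\le v$, we obtain

$$\Delta-3\epsilon\le v+2(\sqrt h-h)\le\begin{cases}2\sqrt v-v,&v\le1/4,\\ v+1/2,&v\ge1/4.\end{cases}\tag{3}$$

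The right side is increasing in $v$, and its inverse on $[0,1]$ is $F$. Thus $v\ge F(\Delta)-3\epsilon$. With (2), this proves the last assertion and the lower bound on $A_M$ in the middle regime.

**The plateau cannot be exceeded.** Fix $\delta'\in(\delta,1)$ and an integer $n\ge6/(\delta'-\delta)$, and let $M$ be large. We use two grid models, each with at most $M/2$ classes.

- *Model I* is $\mathcal G(1,m,\lfloor m/n\rfloor,w)$ with $m=\lfloor M/2\rfloor$. Accept if $S_1=S_1'$, or $S_1$ occurs in $L_1'$, or $S_1'$ occurs in $L_1$. This has probability at least $2w-w^2$ under $H_1$ and at most $3/n$ under $H_0$. The non-fragile weight in (1) is $w^2$.
- *Model II* is $\mathcal G(n,m,\lfloor m/n\rfloor,1/2)$ with $m=\lfloor M/(2n^2)\rfloor$. Accept if $T=T'$, or $S_{T'}$ occurs in $L'_T$, or $S'_T$ occurs in $L_{T'}$. This has probability $1$ under $H_1$ and at most $3/n$ under $H_0$. The non-fragile weight is $1/2$.

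In the combined model, a point has one part from each. The class comes from Model II with probability $\theta$, and otherwise from Model I. The corresponding part is drawn from that class, and the other part is independent and uniform.

If $\delta'\le3/4$, take $\theta=0$ and $w=1-\sqrt{1-\delta'}$. Otherwise take $\theta=4\delta'-3$ and $w=1/2$. In both cases

$$(1-\theta)(2w-w^2)+\theta=\delta',\qquad(1-\theta)w^2+\theta/2=F(\delta').$$

The union of the two tests shows that $\Delta\ge\delta'-6/n\ge\delta$.

Apart from weight $F(\delta')$, the law $P_1$ consists of fragile components $Q$. Lemma 2 still applies to them, by conditioning on the unused parts. After exchanging the points if necessary, each satisfies

$$I_Q(X;f(X'))=O(b/M),\qquad E_0(dQ/dP_0)^2=O(1),\tag{4}$$

with constants depending only on $n$. Pinsker's inequality and convexity of total variation give $\Delta_f\le F(\delta')+O(\sqrt{b/M})$. Let $M\to\infty$ and then $\delta'\downarrow\delta$.

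**Below the plateau.** Take $\mathcal G(1,M,r,0)$ with $r=\lfloor\sqrt{(1-\delta)M}\rfloor$. Testing whether the lists intersect gives $\Delta\ge1-r^2/M\ge\delta$.

Let $U'=f(X')$ and $\pi_u(c)=M\,P_1(C=c\mid U'=u)$. The likelihood ratio of $(X,U')$ is $\frac1r\sum_l\pi_{U'}(L_{1,l})$. Split $\pi_u$ into its values at most $\sqrt r$ and its larger values.

Under $H_0$ and given $U'$, the average of the first part has mean at most $1$ and variance at most $r^{-1/2}$. The average of the second part has overall mean $P_1(\pi_{U'}(C)>\sqrt r)$.

By Lemma 2, $E_1\log\pi_{U'}(C)\le b/r$. The negative part of this logarithm has expectation at most $E_1[1/\pi_{U'}(C)]\le1$. Markov's inequality therefore gives

$$\Delta_f\le r^{-1/4}+\frac{2(1+b/r)}{\log r},$$

which tends to $0$ when $b=o(\sqrt M\log M)$.

**Above the plateau.** Store all the integers $\tilde\lambda_c(x)/\epsilon$ in unary. Their sum has mean at most $M/\epsilon$. Declare overflow if it exceeds $M/\epsilon^2$, which has probability at most $\epsilon$. This uses $O(M/\epsilon^2)$ bits. By Lemma 1(a), accepting when $\tilde K>1$ and neither point overflows has advantage at least $\Delta-5\epsilon$.

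Conversely, $\Delta_f\le\Delta$, and for large $M$ some model has $\Delta=\delta$. Indeed, let a point reveal its uniform class with probability $w$ and be blank otherwise. As $w$ varies, $\Delta$ moves continuously from $0$ to $1-1/M$. □

### 3.2. The retained coding gain

For $0<\beta<1$ and $0\le w\le1$, define

$$\Phi_\beta(w)=w^2+2(1-\beta)w(1-w)+(1-2\beta)_+(1-w)^2 .$$

This equals $1-2\beta+2\beta w$ when $\beta\le1/2$, and $2(1-\beta)w+(2\beta-1)w^2$ when $\beta\ge1/2$. Hence $\Phi_\beta$ is strictly increasing, $\Phi_\beta(1)=1$, and $R\mapsto\Phi_\beta(\sqrt R)$ is concave.

**Theorem 2.** *Fix $\beta,\gamma\in(0,1)$, and let $w_*$ be the least $w\in[0,1]$ with $\Phi_\beta(w)\ge\gamma$. Then*

$$\lim_{M\to\infty}G_M(\gamma,M^\beta)=w_*^2 .$$

*In particular, the limit is $\gamma^2$ at $\beta=1/2$, and it is zero exactly when $\gamma\le1-2\beta$.*

The proof rests on the following inequality.

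**Lemma 3.** *Let $z,z'$ be i.i.d. in $[0,1]$, and let $t$ be a random variable with $(z+z'-1)_+\le t\le\min\{z,z'\}$. Then*

$$E\max\{t,\ z-\beta,\ z'-\beta,\ 1-2\beta\}\le\Phi_\beta(\sqrt{Et}).$$

*Proof.* Suppose first that $\beta\ge1/2$. Put $\kappa=1-\beta$, $p(v)=P(z>v)$ and $e(v)=p(1-v)(1-p(v))$. The function $e$ is nondecreasing. The two lower bounds on $t$ give

$$(z-\beta-t)_+\le(\kappa-\max\{1-z,z'\})_+=\int_0^\kappa1\{z>1-v,\ z'\le v\}\,dv .$$

The same holds with $z,z'$ exchanged. So the expectation in the lemma is at most

$$Et+2\int_0^\kappa e\ \le\ Et+4\kappa\int_0^{1/2}e.\tag{5}$$

The bounds on $t$ also give

$$\int_0^1p(v)p(1-v)\,dv\ \le\ Et\ \le\ \int_0^1p(v)^2\,dv.\tag{6}$$

Let $\psi(R)=\sqrt R-R$, which is concave. For $v\le1/2$, every $y\in[p(1-v),p(v)]$ satisfies $\psi(y^2)=y(1-y)\ge e(v)$. This applies to $y=p(v)$, to $y=p(1-v)$, and to their geometric mean.

By Jensen's inequality, $\psi$ is therefore at least $2\int_0^{1/2}e$ at both ends of (6). By concavity, the same is true at $Et$. Thus (5) is at most $Et+2\kappa\psi(Et)=\Phi_\beta(\sqrt{Et})$.

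Now let $\beta<1/2$, and put $\rho(y)=(y-1+2\beta)_+/(2\beta)$. This map is nondecreasing and satisfies $0\le\rho(y)\le y$ on $[0,1]$. Also $\rho(t)\ge\rho(z)+\rho(z')-1$. This is trivial if $\rho(z)$ or $\rho(z')$ vanishes, and otherwise follows from $t\ge z+z'-1$.

So $\rho(z),\rho(z'),\rho(t)$ satisfy the hypotheses. The maximum in the lemma is at most

$$1-2\beta+2\beta\max\{\rho(t),\ \rho(z)-\tfrac12,\ \rho(z')-\tfrac12\}.$$

By the case $\beta=1/2$, its expectation is at most $1-2\beta+2\beta\sqrt{E\rho(t)}\le\Phi_\beta(\sqrt{Et})$. □

*Proof of Theorem 2.* **No code does better.** Take $\mathcal G(1,M,r,w)$ with $r=\lceil M^\beta\rceil$ and $w\in(w_*,1)$.

Under each component of (1), the two fields holding the class contain a common value. Under $P_0$, the corresponding event has probability at most $1/M$, $r/M$ or $r^2/M$, for two short, mixed or two long modes respectively. So the components have mutual information at least $\log M$, $\log(M/r)$ and $(\log(M/r^2))_+$.

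Conditioning on the two modes increases mutual information by at most $\log4$. Hence, for large $M$,

$$I\ge\Phi_\beta(w)\log M-O(1)\ge\gamma\log M .$$

On the other hand, Lemma 2 and convexity of divergence give $I_f\le w^2\log M+1$ for every $M^\beta$-bit code. Let $M\to\infty$ and then $w\downarrow w_*$.

**Algorithm 1 attains the bound.** Consider any sequence of models with $I\ge\gamma\log M$. Split each class into $\lceil M\alpha_c\rceil$ identical classes of equal weight. This preserves $P_1$ and $P_0$, and leaves at most $2M$ classes, each of weight at most $1/M$.

Run Algorithm 1 with class bound $2M$ and

$$\epsilon=1/\log M,\qquad s=\epsilon^3M^{\beta-1/2}.$$

For large $M$, the code has at most $M^\beta$ bits.

We work under $H_1$ with an independent random seed. Let $U,U'$ be the two codewords. For each seed they form a model with the same class weights. Denote its likelihood ratios by $\lambda_c^*$ and its kernel by $K^*$. Define

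$$a=\log_M\lambda_C(X),\quad z=\log_M\lambda^*_C(U),\quad g=\log_MK(X,X'),\quad t=\log_MK^*(U,U'),$$

and define $a',z'$ in the same way from $X',U'$.

Write $V\lesssim W$ if $(V-W)_+\to0$ in probability. By Markov's inequality, $\log_MZ\lesssim0$ whenever $Z\ge0$ and $EZ=O(1)$. We use this repeatedly.

*Step 1: the hypotheses of Lemma 3 hold in the limit.* Since $E[1/\alpha_C]\le2M$, we have $-\log_M\alpha_C\lesssim1$. Also $\lambda_C^*\le1/\alpha_C$ and $K^*\ge\alpha_C\lambda_C^*(U)\lambda_C^*(U')$. Finally, $E[1/K^*]\le1$, and for each seed

$$E_1\frac{K^*(U,U')}{\lambda_C^*(U)}\le E_0\Big[K^*(U,U')\sum_c\alpha_c\lambda_c^*(U')\Big]=1 .$$

These facts and their symmetric versions give

$$z,z'\lesssim1,\qquad(z+z'-1)_+\lesssim t\lesssim\min\{z,z'\}.\tag{7}$$

*Step 2: strong evidence for the class is stored.* Let $\hat\lambda_c(U)$ be the value listed for $c$, or $0$ if $c$ is absent or the list overflows. Since $\hat\lambda_c(U)\le\lambda_c(X)$, we have $E[\hat\lambda_C(U)/\lambda_C^*(U)]\le1$. Hence $\log_M\hat\lambda_C(U)\lesssim z$.

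Outside probability $2\epsilon$, there is no overflow and $\alpha_C\ge\epsilon/(2M)$. Suppose in addition that $a>1-\beta+\eta$ for a fixed $\eta>0$. Then, for large $M$, we have $\tilde\lambda_C(X)\ge\lambda_C(X)/2$ and

$$s\phi_C(X)\ge\epsilon^{7/2}M^\eta/3\ge1 .$$

So $C$ is listed, and $\hat\lambda_C(U)\ge\lambda_C(X)/2$. Therefore

$$a\lesssim\max\{z,1-\beta\},\qquad a'\lesssim\max\{z',1-\beta\}.\tag{8}$$

*Step 3: the gain is retained unless the true class has a large entry.* Given $X,X'$, let

$$B=\{c:\max\{\phi_c(X),\phi_c(X')\}\le\epsilon^2sK\}.$$

If $C\notin B$, then $\alpha_C\le1/M$ gives $g\le\max\{a,a'\}-\beta+o(1)$.

The conditional probability of $C\in B$ is at most $(K_B+K-\tilde K)/K$. By Lemma 1(a), the event $\{C\in B,\ K_B<\epsilon K\}$ thus has probability at most $4\epsilon$.

When $K_B\ge\epsilon K$, Lemma 1(c) gives $\operatorname{Var}_\xi\hat K_B\le\epsilon K_B^2$. By Chebyshev's inequality, $\hat K_B\ge\epsilon K/2$ outside probability $4\epsilon$.

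Let $\hat K$ be the score summed over all classes, set to $0$ on overflow. We have shown that, outside probability $10\epsilon$, the event $C\in B$ implies $\hat K\ge\epsilon K/2$.

Now $\hat K$ is a function of the codewords, and $E_\xi E_0\hat K\le1$. So $E[\hat K/K^*]\le1$, and $\log_M\hat K\lesssim t$. Combining the two cases with (8),

$$g\lesssim\max\{t,\ z-\beta,\ z'-\beta,\ 1-2\beta\}.\tag{9}$$

*Step 4: taking expectations.* Clip $z,z'$ to $[0,1]$, obtaining $\bar z,\bar z'$. Then clip $t$ to the interval $[(\bar z+\bar z'-1)_+,\min\{\bar z,\bar z'\}]$, obtaining $\bar t$. By (7), all three changes tend to $0$ in probability.

The variables $g$ and $t$ are uniformly integrable. Indeed, $K\le\sum_c\lambda_c(X')$ gives $EK\le2M$, while $E[1/K]\le1$. The same bounds hold for $K^*$.

Given $C$ and the seed, $\bar z$ and $\bar z'$ are i.i.d. Apply Lemma 3 conditionally, and then Jensen's inequality. With (9), this gives

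$$\gamma\le Eg\le\Phi_\beta(\sqrt{E\bar t})+o(1).$$

Hence $\liminf Et=\liminf E\bar t\ge w_*^2$. Since $Et$ is the average of $I_f/\log M$ over seeds, some seed attains at least this average. □

## 4. Relation to other methods

### 4.1. Embeddings with a quadratic score

A bound on bits does not by itself restrict real vectors of unlimited precision. We now show that the plateau also limits the usual scores on such vectors.

A *score of dimension $k$* has the form

$$\sigma(x,x')=\sigma_1(x)+\sigma_2(x')+\langle\zeta_1(x),\zeta_2(x')\rangle ,$$

where $\sigma_1,\sigma_2$ are measurable real functions and $\zeta_1,\zeta_2$ are measurable maps into $\mathbb R^k$. This covers Gaussian coding similarity, squared Mahalanobis distances and cosine similarity, with any threshold and after any embedding in $\mathbb R^k$. For $k=M$, the score $K-1$ attains the full advantage.

**Theorem 3.** *Fix $0<\delta<\delta'<1$. For all large $M$ there is a model with at most $M$ classes and $\Delta\ge\delta$, such that every test $\{\sigma>0\}$ with a score of dimension $k=o(M)$ has advantage at most $F(\delta')+o(1)$.*

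*Proof.* Use the combined model from Theorem 1. Let $A=\{\sigma>0\}$, and let $Q$ be a fragile component. The class of scores is closed under exchanging the points, so we may assume (4) as written.

The sections $A_{x'}=\{x:\sigma(x,x')>0\}$ are positivity sets of functions in a linear space of dimension at most $d=k+2$. They therefore have VC dimension at most $d$ (Dudley, 1978). Under any probability measure, such a family has an $\eta$-net, for the measure of the symmetric difference, with at most $e(d+1)(2e/\eta)^d$ members (Haussler, 1995).

Fix $\eta\in(0,1)$ and take such a net for $\mu$. Let $f(x')$ be its first member within $\eta$ of $A_{x'}$. This is a code with $o(M)$ bits.

The event $A'=\{(x,x'):x\in f(x')\}$ satisfies $P_0(A\triangle A')\le\eta$. By (4) and Cauchy–Schwarz, $Q(A\triangle A')=O(\sqrt\eta)$. By (4) and Pinsker's inequality, $Q(A')-P_0(A')=o(1)$.

Letting $M\to\infty$ and then $\eta\to0$ gives $Q(A)-P_0(A)\le o(1)$, uniformly over scores. The non-fragile components have total weight $F(\delta')$. □

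Since $F\le1/2$, every such test has error at least $1/4-o(1)$, although the optimal error can be any small positive constant. In the worst case, nonlinear features thus do not remove the need for order $M$ dimensions.

### 4.2. Linear projection

Linear maps can fall far short of the plateau, even for spherical Gaussian classes. Take $M$ equally likely classes $\mathcal N(\nu e_c,\mathrm{Id})$ in $\mathbb R^M$, with $\nu^2=\frac32\log M$.

Encode a point by the set of coordinates exceeding $\sqrt{(4/3)\log M}$. The true class belongs to this set with probability tending to $1$. Under $\mu$, each coordinate belongs to it with probability at most $2M^{-2/3}$, so two independent sets meet with probability at most $4M^{-1/3}$. After discarding sets larger than $M^{1/3}\log M$, we have a code with $O(M^{1/3}\log^2M)$ bits and advantage tending to $1$.

Now project onto $k$ dimensions by a matrix $W$, whose columns we may take to be orthonormal. Comparing each projected class with the standard Gaussian gives

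$$I(W^tX;W^tX')\le I(C;W^tX)\le\frac{\nu^2}{2}E\|W^te_C\|^2=\frac{\nu^2k}{2M}.$$

So every linear projection with $k=o(M/\log M)$, including FLD, has vanishing advantage, whatever score follows it. This does not contradict the optimality statement of Bar-Hillel and Weinshall, which concerns linear maps of a jointly Gaussian pair.

### 4.3. Dependent constraints

Bar-Hillel and Weinshall also consider pairs that are dependent given the class. Under arbitrary dependence the plateau disappears.

In $\mathcal G(1,M,\lfloor M/n\rfloor,1/2)$, force the two points into opposite modes. Each point keeps its class-conditional law, and the pair law $(Q_{SL}+Q_{LS})/2$ is symmetric, with advantage at least $1-2/n$. Both components are fragile. So for fixed $n$, every code with $o(M)$ bits has vanishing advantage.

## 5. Summary

For pairs that are i.i.d. given one of $M$ classes, we determined the asymptotic worst-case value of a short code, both for verification and for coding gain. Verification has two thresholds with a plateau between them, while the gain follows the curve of Theorem 2. A single sampling scheme attains both the plateau and the gain curve, and grid models show that neither can be improved. We have not determined whether quadratic scores can reach the plateau in $o(M)$ dimensions, or how many equivalence constraints are needed to learn an optimal code.
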